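# Offline $Q^*$ Estimation over Barron Classes with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline reinforcement learning (RL), a Barron condition on the optimal action-value function $Q^*$ is a natural way to seek rates that survive in high dimension. For continuous actions, Chen, Jiao, Kang, Yang and Zhong (2026) obtain such a rate for the value stage of a two-stage method. Their final guarantee also pays for learning the transition kernel, and it needs a bounded $\delta$-greedy concentrability coefficient. We determine how far this guarantee can be improved. For every Barron order $s$, every Hölder order $\alpha$ of the conditional densities, and every polynomial growth rate of the coefficient, we find the minimax rates of $Q^*$ estimation and of policy regret, up to logarithmic factors.

Let $d_x$ and $d_a$ be the state and action dimensions, and let $\alpha\le s$. The cost of learning the kernel can then be removed entirely, without Bellman completeness. However, every positive growth exponent rules out the regression rate. With no concentrability condition, the rate is $n^{-\frac{d_x+2s}{2(2d_x+d_a+2s)}}$ for $d_a\le 2s$ and $n^{-\frac{s}{d_a+2s}}$ for $d_a\ge 2s$, so the state dimension leaves the exponent exactly at $d_a=2s$. We also show that Bellman residual minimization over a Barron ball is polynomially suboptimal, even when the kernel is known.

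## 1 Introduction

Deep RL represents value functions by neural networks, in the hope that their sample cost grows slowly with the dimension. In regression, this hope is justified for functions with an integrable weighted Fourier transform (Barron, 1993). Offline RL with continuous actions is harder, because the Bellman equation contains a maximum over actions. An error confined to a thin set of actions is almost invisible in $L^2$, yet it shifts the value of every state.

Chen et al. (2026) study this problem under $\alpha$-Hölder reward and transition densities. They learn both densities by diffusion models and then minimize the Bellman residual. Write $d=d_x+d_a$. Their Remark 4.6 observes that a spectral Barron condition on $Q^*$ reduces the value-stage term of the root mean squared residual to $\widetilde{\mathcal O}(n^{-\frac{d+2}{4d+4}})$.

Two obstacles separate this from a guarantee for $Q^*$. First, their bound contains the operator learning term $n^{-\frac{\alpha}{2d_x+d_a+2\alpha}}$. Second, their Theorem 4.6 converts residual into value error at the same rate only if the concentrability coefficient $C_\delta$ of $\delta$-greedy policies stays bounded as $\delta\to0$. This fails when optimal actions are unique. Their lower bound concerns the Hölder class and addresses neither obstacle. This leaves the following question: *when $Q^*$ is a Barron function, which of these costs must every estimator pay?*

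We show that the first cost is avoidable, and we compute the second.

### 1.1 Contribution

- We find the minimax exponent when the $\delta$-greedy actions of $Q^*$ have volume at least of order $\delta^\kappa$, for every $\kappa\in[0,\infty]$. The case $\kappa=0$ corresponds to bounded $C_\delta$, and $\kappa=\infty$ imposes nothing.
- We attain this exponent with a multiscale estimator. The Barron condition is imposed only on $Q^*$, the sampling density is unknown, and $\alpha$ may be arbitrarily small.
- We construct an example in which every minimizer of the Bellman residual over a Barron ball has polynomially larger error.

**Theorem 1.1 (Informal).** *Let $Q^*$ be spectral Barron of order $s$, let $0<\alpha\le s$, and put $\kappa_0=\frac{2d_a}{d_x+2s}$. Up to logarithmic factors, the minimax $L^2$ error and the minimax regret both equal $n^{-1/\Gamma_\kappa}$, where*

$$
\Gamma_\kappa=\begin{cases}
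2+\dfrac{(2+\kappa)d}{d+2s}, & \kappa\le\kappa_0,\\[2mm]
2+\dfrac{2d}{d_x+2s}, & \kappa\ge\kappa_0,\ d_a\le 2s,\\[2mm]
4+\Big(1-\dfrac{2s}{d_a}\Big)\min\Big\{\kappa,\dfrac{d_a}{s}\Big\}, & \kappa\ge\kappa_0,\ d_a\ge 2s.
\end{cases}\tag{1}
$$

*For $\kappa=\infty$, Bellman residual minimization has worst-case error at least of order $n^{-\frac{d+2s}{2(d+s)}\cdot\frac{s}{d_a+2s}}$.*

For instance, take $s=1$, $d_x=8$, $d_a=2$ and $\kappa=\infty$. The regression rate is $n^{-3/11}$, the minimax rate is $n^{-1/4}$, and residual minimization achieves at best $n^{-3/22}$.

### 1.2 Related Work

**Barron RL.** Long, Han and E (2021) prove an $n^{-1/4}$ rate for fitted $Q$-iteration with finitely many actions, when rewards and transition densities lie in a ReLU Barron space. They note that maximizing over high-dimensional actions incurs a curse of dimensionality. Long and Han (2022) develop this obstruction for kernel spaces, and Liu, Viano and Cevher (2022) study online learning in Barron spaces.

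**Continuous actions.** The analysis of fitted $Q$-iteration with continuous actions goes back to Antos, Munos and Szepesvári (2007). The closest result to ours is by Haußmann, Çelikok and Kandemir (2026). For residuals of smoothness $s\le2$ in the action, they obtain regret $\widetilde{\mathcal O}(n^{-s/(d_a+2s)})$ and a matching lower bound. That upper bound is for Bellman-complete classes of polylogarithmic entropy.

A Barron ball has polynomial entropy, and their transfer from regression error to regret then yields the slower exponent at the end of Theorem 1.1. We show that $n^{-s/(d_a+2s)}$ remains attainable over the whole ball, without completeness, if and only if $d_a\ge2s$. The lower bound of this particular order is the familiar one from a single hidden bump. The matching upper bound, and both bounds in the other regimes with $\kappa>0$, are new to our knowledge. For policy evaluation, rates governed by the smoothness of the $Q$-function were obtained by Chen and Qi (2022).

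**Techniques.** We use Maurey's sampling argument (Pisier, 1981), minimum distance selection (Yatracos, 1985), and balancing weights (Zubizarreta, 2015; Athey, Imbens and Wager, 2018). Policies with capped densities appear in Krishnamurthy et al. (2020) and Zhu and Mineiro (2022). Amortila, Cao and Krishnamurthy (2024) show that pairwise comparisons can prevent a density ratio from amplifying uniform approximation error. We use this effect separately at each scale. The moment matching in our lower bound follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

### 1.3 Outlines

Section 2 gives the setting and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Markov Decision Process

Let $\mathcal X=[0,1]^{d_x}$, $\mathcal A=[0,1]^{d_a}$ and $\mathcal W=\mathcal X\times\mathcal A$, where $d_x,d_a\ge1$. At $w=(x,a)$, a Markov decision process (MDP) produces a reward with density $p_R(\cdot|w)$ on $[0,1]$ and a next state with density $p(\cdot|w)$. Let $r$ be the mean reward and $PV(w)=\int V(y)p(y|w)\,dy$. For a fixed discount $\gamma\in(0,1)$,

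$$
Q^*=r+\gamma PV^*,\qquad V^*(x)=\max_aQ^*(x,a).
$$

Both functions take values in $[0,V_{\max}]$, where $V_{\max}=1/(1-\gamma)$.

We observe $n$ independent transitions $(W_i,R_i,X_i')$, where $W_i$ has an unknown density $\mu$. The losses are $\|\widehat Q-Q^*\|_2$ and, for a policy $\pi$ with value $V^\pi$, the regret $\operatorname{Reg}(\pi)=\int(V^*-V^\pi)\,dx$.

### 2.2 Barron Classes

**Definition 2.1 (Hölder Norm).** Write $\tau=k+\tau'$ with $k\in\mathbb N_0$ and $\tau'\in(0,1]$. Then $\|f\|_{\mathcal H^\tau}$ is the maximum of the uniform norms of the derivatives of order at most $k$ and the $\tau'$-Hölder seminorms of those of order $k$.

**Definition 2.2 (Spectral Barron Class).** For $s,B>0$, the class $\mathcal B^s(B)$ consists of the real functions on $\mathcal W$ of the form $\int e^{i\omega\cdot w}\nu(d\omega)$, where $\nu$ is a complex measure with $\int(1+|\omega|)^s|\nu|(d\omega)\le B$.

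This class lies in $B\,\overline{\operatorname{conv}}\,\mathcal D$, where the closure is uniform and

$$
\mathcal D=\{(1+|\omega|)^{-s}\cos(\omega\cdot w+b):\omega\in\mathbb R^d,\ b\in\mathbb R\}.
$$

Our upper bound uses only the following property.

**(D)** The set $\mathcal D$ is symmetric and contains the constant $1$. Its elements satisfy $\|u\|_\infty\le1$ and $\|u\|_{\mathcal H^s}\lesssim1$. For $0<t<1$, it contains a uniform $t$-net of size at most $(C/t)^C$.

To obtain the net, replace atoms with $|\omega|>t^{-1/s}$ by zero and place the remaining parameters on a grid.

### 2.3 Piecewise Polynomials

Fix $\beta\ge s$. Let $\Pi_j$ be the orthogonal projection of $L^2(\mathcal W)$ onto the functions that are polynomials of degree at most $\lceil\beta\rceil$ in each variable on every dyadic cube of side $2^{-j}$. Then $\Delta_j=\Pi_j-\Pi_{j-1}$ is also an orthogonal projection. Rescaled Legendre polynomials give an orthonormal basis $\{b_{j,l}\}_l$ of the range of $\Pi_j$, with $\mathcal O(2^{jd})$ elements.

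Define $\|\phi\|_{2,1}^2=\int(\int|\phi(x,a)|\,da)^2dx$. For $\tau\le\beta$ and $p\in\{1,\infty\}$,

$$
\|b_{j,l}\|_1\le2^{-jd/2},\qquad \Big\|\sum_lc_lb_{j,l}\Big\|_\infty\lesssim2^{jd/2}\max_l|c_l|,\qquad \|\Pi_jf\|_p\lesssim\|f\|_p,\tag{2}
$$

$$
\|f-\Pi_jf\|_\infty\lesssim2^{-j\tau}\|f\|_{\mathcal H^\tau},\qquad \|\Delta_j\phi\|_2\lesssim2^{jd_a/2}\|\phi\|_{2,1}.\tag{3}
$$

The bounds (2) follow by scaling, and the first bound in (3) follows from Taylor's theorem. For the last bound, factor $\Pi_j$ into projections in $x$ and in $a$. The projection in $a$ maps $L^1(\mathcal A)$ to $L^2(\mathcal A)$ with norm $\mathcal O(2^{jd_a/2})$.

### 2.4 Notations

Norms and inner products refer to Lebesgue measure. We write $|G|$ for volume or cardinality, and $\operatorname{CLIP}(z,l,u)$ for the projection of $z$ onto $[l,u]$. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on the fixed model parameters, which include the dimensions and $\gamma$. The notation $\widetilde{\mathcal O}$ also hides logarithms. All statements are for sufficiently large $n$.

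## 3 Method

The estimator alternates between learning a Bellman backup and taking a smoothed maximum over actions. Its parameters $\varepsilon,\Lambda,\bar B,\mu_0,K,j_0,j_1,J$ are specified in Section 4.

### 3.1 Bellman Backup Learning

Suppose we have $m$ independent pairs $(W_i,Y_i)$ with $W_i\sim\mu$, $Y_i\in[0,V_{\max}]$ and $\mathbb E[Y_i|W_i]=g(W_i)$. We estimate $g$ in the norm

$$
\|f\|_\Phi=\max_{\phi\in\Phi}\langle\phi,f\rangle,\qquad \Phi=\{\phi:\|\phi\|_{2,1}\le1,\ \|\phi\|_2^2\le\Lambda\},\qquad\Lambda\ge1.
$$

The maximum exists by weak compactness, and $\|f\|_2\le\|f\|_\Phi\le\|f\|_\infty$.

**Balancing weights.** Let $\mathcal U$ consist of a $1/m$-net of $\mathcal D$, as in (D), and the indicators of the dyadic cubes of side $2^{-j_0}$. Given $\phi\in L^2$ and $H>0$, put $\sigma=\|\phi\|_2/\sqrt{\mu_0}$ and $\rho=5\sigma\sqrt{H/m}$. Call $v\in\mathbb R^m$ *balanced* if

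$$
\max_{u\in\mathcal U}\Big|\frac1m\sum_iv_iu(W_i)-\langle\phi,u\rangle\Big|\le\rho,\qquad
\frac1m\sum_i|v_i|\le\|\phi\|_1+\rho,\qquad
\frac1m\sum_iv_i^2\le5\sigma^2.\tag{4}
$$

Take the balanced vector of least Euclidean norm, or $v=0$ if there is none. We estimate $\langle\phi,g\rangle$ by $\widehat L_H(\phi)=\frac1m\sum_iv_iY_i$.

**Candidates and tests.** Let $\mathcal F=\bar B\,\overline{\operatorname{conv}}\,\mathcal D$. For $j_1<j\le J$, let $\mathcal N_j\subset\Delta_j\mathcal F$ be a smallest uniform $\varepsilon$-net. For $u,u'\in\mathcal N_j$, choose $\phi_{u,u'}\in\Phi$ with $\langle\phi_{u,u'},u-u'\rangle=\|u-u'\|_\Phi$. Set

$$
\Psi_{j_1}=\{b_{j_1,l}\}_l,\qquad \Psi_j=\{\Delta_j\phi_{u,u'}:u,u'\in\mathcal N_j\}\ \ (j>j_1),\qquad H_j=\log(m|\mathcal U||\Psi_j|).
$$

**Algorithm 1: Multiscale Backup Learning**

1. Set $\widehat g_{j_1}=\sum_l\widehat L_{H_{j_1}}(b_{j_1,l})\,b_{j_1,l}$.
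2. For $j_1<j\le J$, let $\widehat g_j$ minimize $\max_{\phi\in\Psi_j}|\widehat L_{H_j}(\phi)-\langle\phi,u\rangle|$ over $u\in\mathcal N_j$.
3. Output $\widehat g=\sum_{j=j_1}^J\widehat g_j$.

### 3.2 Value Function Learning

Define the smoothed maximum

$$
\mathsf Sf(x)=\max\Big\{\int f(x,a)\pi(a)\,da:\ 0\le\pi\le\Lambda,\ \int\pi=1\Big\}.
$$

A measurable maximizer $\pi_f(\cdot|x)$ spreads its mass over the best $1/\Lambda$ fraction of actions, splitting ties evenly.

**Algorithm 2: Offline $Q^*$ Estimation**

1. Split the data into $K$ batches of size $m=\lfloor n/K\rfloor$, and set $V_0=0$.
2. For $k=1,\dots,K$, apply Algorithm 1 to batch $k$ with $Y_i=R_i+\gamma V_{k-1}(X_i')$. Call the output $\widehat Q_k$, and set $V_k=\operatorname{CLIP}(\mathsf S\widehat Q_k,0,V_{\max})$.
3. Output $\widehat Q=\operatorname{CLIP}(\widehat Q_K,0,V_{\max})$ and $\widehat\pi=\pi_{\widehat Q_K}$.

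## 4 Theoretical Analysis

Fix $\alpha,s,B>0$, $\Sigma>1$, $0<B_l<1<B_u$, $\mu_0\in(0,1]$, $c_0\in(0,1/8]$ and $\kappa\in[0,\infty]$.

**Assumption 4.1 (Bounded Densities).** We have $\mu\ge\mu_0$, and $p_R$ and $p$ take values in $[B_l,B_u]$.

**Assumption 4.2 (Hölder Continuity).** As functions of all their arguments, $p_R$ and $p$ have $\mathcal H^\alpha$ norm at most $\Sigma$.

**Assumption 4.3 (Barron Condition).** For some constant $c$, we have $Q^*-c\in\mathcal B^s(B)$.

**Assumption 4.4 (Concentrability Exponent).** For all $x$ and all $\delta\in(0,1)$, the set $G_\delta(x)=\{a:Q^*(x,a)\ge V^*(x)-\delta\}$ has volume at least $c_0\delta^\kappa$. For $\kappa=\infty$, nothing is assumed.

Let $\mathfrak E_\kappa$ denote the class of models $M$, including their sampling densities, that satisfy these assumptions.

**Remark 4.1.** The conditions on $p_R$ and $p$ are those of the lower bound in Chen et al. (2026, Theorem 4.7). For uniform $\mu$, the density ratio in their Assumption 4.5, evaluated at $Q=Q^*$, is of order $1/|G_\delta(x)|$. Assumption 4.4 is therefore their condition with $C_\delta\lesssim\delta^{-\kappa}$, imposed on $Q^*$ alone. A nondegenerate interior maximum corresponds to $\kappa=d_a/2$.

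Put $\beta=\max\{\alpha,s\}$ and define

$$
\Gamma=\Gamma_\kappa=2+\max_{0\le t\le1/\beta}\min\big\{dt,\ 2-2st+\min(d_at,\kappa)\big\}.\tag{5}
$$

Then $2<\Gamma\le2+d/\beta$. For $\kappa<\infty$, we run the algorithms with

$$
K=\Big\lceil\frac{\log n}{\log(2/(1+\gamma))}\Big\rceil,\qquad
\varepsilon=\Big(\frac{\log^2m}{m}\Big)^{1/\Gamma},\qquad
\Lambda=\frac{\varepsilon^{-\kappa}}{c_0},\qquad \bar B=2B+V_{\max}.
$$

This choice ensures $Q^*\in\mathcal F$. We let $j_0,j_1,J$ be the largest integers with

$$
2^{j_0\min(\alpha,1)}\le\log^2m,\qquad 2^{j_1d}\le\varepsilon^{2-\Gamma},\qquad 2^{J\beta}\le\varepsilon^{-1}.
$$

Since $\|Q^*\|_{\mathcal H^s}\lesssim1$, Assumption 4.4 always holds with $\kappa=d_a/\min(s,1)$ and a small enough $c_0$. We use these values in the upper bound when $\kappa=\infty$. This does not change (5).

The following lemma reduces the analysis to a single backup.

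**Lemma 4.1 (Error decomposition).** *Let $g_k=r+\gamma PV_{k-1}$, and put*

$$
D_k=\|\widehat Q_k-g_k\|_\Phi,\qquad e_k=\|g_k-Q^*\|_\infty,\qquad \eta_k=\|V_{k-1}-V^*\|_1.
$$

*For every model in $\mathfrak E_\kappa$,*

$$
\|g_k-Q^*\|_{\mathcal H^\alpha}\le\Sigma\eta_k,\qquad
\eta_{k+1}\le e_k+D_k+\varepsilon,\qquad
e_{k+1}\le\gamma(e_k+B_uD_k+\varepsilon).
$$

The target $g_k$ need not be a Barron function. It is a Barron function plus a Hölder perturbation whose size is the current error.

### 4.1 Error Bound for Bellman Backup Learning

In this subsection, $\mu\ge\mu_0$ and $g=f+\zeta$, where $f\in\mathcal F$, $\|f\|_{\mathcal H^\beta}\lesssim1$ and $\|\zeta\|_{\mathcal H^\alpha}\le\eta$.

**Lemma 4.2 (Approximation Error).** *For $j_1<j\le J$, we have $\log|\mathcal N_j|\lesssim\varepsilon^{-2}2^{-2js}\log^2m$.*

**Lemma 4.3 (Statistical Error).** *Let $\phi\in L^2$ and $H\ge\log(m|\mathcal U|)$. With probability at least $1-3e^{-H}$,*

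$$
|\widehat L_H(\phi)-\langle\phi,g\rangle|\lesssim(1+2^{j_0d}\eta)\|\phi\|_2\sqrt{\frac Hm}+\frac{\eta\|\phi\|_1}{\log^2m}.
$$

**Theorem 4.1.** *With probability at least $1-3(J+1)/m$, Algorithm 1 satisfies*

$$
\|\widehat g-g\|_\Phi\lesssim\varepsilon\log m+\frac{\eta}{\log m}.
$$

**Remark 4.2.** At resolution $N=2^j$, a test has variance of order at most $\min(N^{d_a},\varepsilon^{-\kappa})$, and the logarithm of the number of tests is $\widetilde{\mathcal O}(\varepsilon^{-2}N^{-2s})$. Coverage is thus worst at the scales where the class is simplest. For $\kappa=\infty$, the product is $\widetilde{\mathcal O}(\varepsilon^{-2}N^{d_a-2s})$, which explains the transition at $d_a=2s$. The vanishing coefficient of $\eta$ in Theorem 4.1 takes the place of Bellman completeness.

### 4.2 A Hard Family of MDPs

For a small continuous function $f$, let $M_f$ have uniform $\mu$, independent uniform next states, and reward density

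$$
p_R(y|w)=1+12f(w)(y-\tfrac12).
$$

Its mean reward is $\frac12+f$. With $\bar f=\int\max_af(x,a)\,dx$, substitution in the Bellman equation gives

$$
Q^*=f+\frac{1/2+\gamma\bar f}{1-\gamma},\qquad \int V^*=\frac{1/2+\bar f}{1-\gamma}.\tag{6}
$$

Let $t>0$ be a maximizer in (5). Put $\kappa_t=\min(d_at,\kappa)$, and define $\ell$ by $d_x\ell+d_at=\Gamma-2$. Set

$$
\varepsilon_n=n^{-1/\Gamma},\quad q=\lceil\log n\rceil,\quad h=\frac{\varepsilon_n}{q^2},\quad
L=\lceil\varepsilon_n^{-\ell}\rceil,\quad N=\lceil\varepsilon_n^{-t}\rceil,
$$

$$
I=\min\{N^{d_a},\lceil q^3\varepsilon_n^{\kappa_t}N^{d_a}\rceil\}.
$$

Partition $\mathcal X$ into cubes of side $1/L$ and $\mathcal A$ into cubes of side $1/N$. Fix $I$ of the action cubes, and let $\mathcal C$ be the set of their products with all state cubes.

Take smooth $[0,1]$-valued functions $\psi$ and $\chi$, compactly supported in the interiors of $\mathcal X$ and $\mathcal A$, each equal to one on at least half the volume. Let $\varphi_c$ be the translate of $\psi(Lx)\chi(Na)$ supported in the cell $c$. Define

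$$
f_\theta=h\sum_{c\in\mathcal C}\theta_c\varphi_c,\qquad\theta\in[-1,1]^{\mathcal C}.
$$

We draw the $\theta_c$ independently from one of three laws. For $b\in\{0,1\}$, let $\nu_b$ be the law of $\cos(\pi(2U+b)/q)$, with $U$ uniform on $\{0,\dots,q-1\}$. Let $\nu_2$ be uniform on $\{-1,1\}$. Their largest atoms are $\theta^+=1$, $\cos(\pi/q)$ and $1$, respectively.

**Lemma 4.4 (Admissibility).** *Use any of these laws if $\kappa>0$, and use $\nu_2$ if $\kappa=0$. With probability $1-o(1)$, we have $M_{f_\theta}\in\mathfrak E_\kappa$ and $\bar f_\theta=h\theta^+\int\psi$.*

**Lemma 4.5 (Indistinguishability).** *The marginal laws of the data under $\nu_0$ and $\nu_1$ have total variation distance $o(1)$. Under $\nu_2$, the posterior means $\widehat\theta_c$ satisfy $\max_c|\widehat\theta_c|\le1/2$ with probability $1-o(1)$.*

### 4.3 Main Results

**Theorem 4.2 (Upper bound).** *Algorithm 2 satisfies*

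$$
\sup_{M\in\mathfrak E_\kappa}\mathbb E_M\big[\|\widehat Q-Q^*\|_2+\operatorname{Reg}(\widehat\pi)\big]\lesssim n^{-1/\Gamma_\kappa}\log^3n.
$$

**Theorem 4.3 (Information-theoretic lower bound).** *With infima over all possibly randomized procedures,*

$$
\inf_{\widehat Q}\sup_{M\in\mathfrak E_\kappa}\mathbb E_M\|\widehat Q-Q^*\|_2\gtrsim\frac{n^{-1/\Gamma_\kappa}}{\log^4n},\qquad
\inf_{\widehat\pi}\sup_{M\in\mathfrak E_\kappa}\mathbb E_M\operatorname{Reg}(\widehat\pi)\gtrsim\frac{n^{-1/\Gamma_\kappa}}{\log^2n}.
$$

*Both bounds hold even if $\mu$ and the transition kernel are known and uniform. For $\kappa>0$, the first also holds for estimating the single number $\int V^*$.*

**Remark 4.3.** For $\alpha\le s$, formula (5) reduces to (1), which does not involve $\alpha$. For $s=1$ and $\kappa=0$, the rate is $n^{-\frac{d+2}{4d+4}}$. The value-stage rate of Chen et al. is therefore attainable with a total budget of $n$, however small $\alpha$ is. It is unattainable for every $\kappa>0$, so their boundedness condition cannot be relaxed to polynomial growth. At the other extreme, $\alpha\ge s+d/2$ gives the Hölder exponent $\Gamma=2+d/\alpha$.

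The same arguments cover the Barron space of shallow ReLU networks. Let $\mathcal D_{\rm ReLU}=\{\pm(v\cdot w+b)_+:\|v\|_1+|b|\le1\}$.

**Corollary 4.1.** *Replace $\mathcal B^s(B)$ in Assumption 4.3 by $B\,\overline{\operatorname{conv}}\,\mathcal D_{\rm ReLU}$. If $\alpha\le1$, $\kappa=\infty$ and $d_a\ge2$, both minimax risks equal $n^{-1/(d_a+2)}$ up to logarithmic factors, for every $d_x$.*

Finally, we consider residual minimization. Let $\mathcal Q$ be the class of real Fourier series $\sum_{k\in\mathbb Z^d}Q_ke^{2\pi ik\cdot w}$ with $\sum_{k\ne0}(1+2\pi|k|)^s|Q_k|\le B$. Give the learner the true kernel $P$, and let

$$
\widehat Q_{\rm BR}\in\arg\min_{Q\in\mathcal Q}\sum_{i=1}^n\Big(R_i+\gamma P\big[\max_aQ(\cdot,a)\big](W_i)-Q(W_i)\Big)^2.\tag{7}
$$

**Theorem 4.4 (Suboptimality of residual minimization).** *Let $\alpha\le s$. For each large $n$, there is $M\in\mathfrak E_\infty$ with $Q^*\in\mathcal Q$ for which, with probability bounded away from zero, every solution of (7) satisfies*

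$$
\|\widehat Q_{\rm BR}-Q^*\|_2\gtrsim n^{-\frac{d+2s}{2(d+s)}\cdot\frac{s}{d_a+2s}}.
$$

**Remark 4.4.** The reciprocal of this exponent is $\Gamma_0(1+\frac{d_a}{2s})$. It strictly exceeds $\Gamma_\infty$, because $\Gamma_\infty\le\Gamma_0+d_a/s$ and $\Gamma_0>2$. For $d_a\ge2s$ and large $d_x$, residual minimization needs nearly the square of the optimal sample size. Estimator (7) is an idealized version of the value stage of Chen et al. It uses a Barron ball, observed rewards and the exact kernel, so the theorem is not a statement about their particular networks.

## 5 Conclusion

We determined the minimax exponent of offline $Q^*$ estimation and policy learning under a spectral Barron condition, for every concentrability exponent. Learning the transition kernel is unnecessary. Maximizing over continuous actions has an unavoidable polynomial cost, and least squares pays more than this cost.

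Our estimator uses the model parameters and searches exponentially large nets, and its constants may grow exponentially with the dimension. We leave open the exact logarithmic factors, attainability in polynomial time, and the ReLU class with a scalar action.

## Appendix

Appendix A analyzes one backup, Appendix B the hard family, and Appendix C the main results. We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Chapter 2). If $Z_1,\dots,Z_m$ are i.i.d. with $|Z_i|\le T$ and $\mathbb EZ_i^2\le\sigma^2$, then with probability at least $1-2e^{-y}$,

$$
\Big|\frac1m\sum_iZ_i-\mathbb EZ_1\Big|\le\sigma\sqrt{\frac{2y}m}+\frac{2Ty}{3m}.\tag{8}
$$

## A Bounds on Bellman Backup Learning

### A.1 Proof of Lemma 4.2

Let $\mathcal D_m$ be the $1/m$-net of $\mathcal D$. Each $f\in\mathcal F$ is uniformly within $\bar B/m$ of $\bar B\,\mathbb EU$ for some random element $U$ of $\mathcal D_m$. By (D) and (3), $\|\Delta_jU\|_\infty\lesssim2^{-js}$. By (2), each of the $m^{\mathcal O(1)}$ variables $2^{jd/2}\langle\Delta_jU,b_{j,l}\rangle$ is therefore $\mathcal O(2^{-js})$.

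Draw independent copies $U_1,\dots,U_k$. Hoeffding's inequality, a union bound over $l$, and (2) give a realization with

$$
\Big\|\Delta_jf-\frac{\bar B}k\sum_{i=1}^k\Delta_jU_i\Big\|_\infty\lesssim2^{-js}\sqrt{\frac{\log m}k}+\frac1m.
$$

The left side is at most $\varepsilon$ for $k=\lceil C\varepsilon^{-2}2^{-2js}\log m\rceil$. There are at most $|\mathcal D_m|^k$ such averages, and all lie in $\Delta_j\mathcal F$. Since $\varepsilon^{-2}2^{-2js}\ge1$ for $j\le J$, the claim follows. ∎

### A.2 Proof of Lemma 4.3

We may assume $\phi\ne0$.

**Existence of balanced weights.** Put $Z_i=\phi(W_i)/\mu(W_i)$, $T=\sigma\sqrt{m/H}$ and $v_i=\operatorname{CLIP}(Z_i,-T,T)$. Then

$$
\mathbb E[Z_iu(W_i)]=\langle\phi,u\rangle,\quad \mathbb E|Z_i|=\|\phi\|_1,\quad \mathbb EZ_i^2\le\sigma^2,\quad \mathbb E|Z_i-v_i|\le\frac{\sigma^2}T=\sigma\sqrt{\frac Hm}.
$$

Apply (8) with $y=2H$ to $|v_i|$, to $v_i^2/T$, and to $v_iu(W_i)$ for each $u\in\mathcal U$. Each deviation is at most $\frac{10}3\sigma\sqrt{H/m}$. Thus (4) holds, except with probability $2(|\mathcal U|+2)e^{-2H}\le e^{-H}$.

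**Noise.** Now let $v$ be the balanced vector chosen by the algorithm. It depends only on the $W_i$. By Hoeffding's inequality conditional on the $W_i$ and the third constraint in (4),

$$
\Big|\frac1m\sum_iv_i(Y_i-g(W_i))\Big|\lesssim\rho,
$$

except with probability $2e^{-H}$.

**Bias.** Let $\mathcal I(u)=\frac1m\sum_iv_iu(W_i)-\langle\phi,u\rangle$. By (4), $|\mathcal I(u)|\le\rho$ on $\mathcal U$, and $|\mathcal I(u)|\le(2\|\phi\|_1+\rho)\|u\|_\infty$ for every bounded $u$. Since $\|\phi\|_1/m\le\rho$, we get $|\mathcal I|\lesssim\rho$ on $\mathcal D$, and hence on $\mathcal F$.

The function $\zeta$ is uniformly within $\mathcal O(\eta/\log^2m)$ of a combination of the $2^{j_0d}$ cube indicators with coefficients bounded by $\eta$. Therefore

$$
|\mathcal I(\zeta)|\lesssim2^{j_0d}\eta\rho+\frac{\eta(\|\phi\|_1+\rho)}{\log^2m}.
$$

Adding the noise and bias bounds completes the proof. ∎

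### A.3 Proof of Theorem 4.1

By the choice of $H_j$, the conclusion of Lemma 4.3 holds for all tests at all levels with probability at least $1-3(J+1)/m$. We work on this event and write $\varepsilon'=\varepsilon+\eta/\log^2m$. Since $2^{j_0d}$ is polylogarithmic in $m$, we have $(1+2^{j_0d}\eta)\varepsilon\lesssim\varepsilon'$.

**Coarse level.** Here $H_{j_1}\lesssim\log m$, so $2^{j_1d}H_{j_1}/m\lesssim\varepsilon^2$. Lemma 4.3 and (2) give $\|\widehat g_{j_1}-\Pi_{j_1}g\|_\infty\lesssim\varepsilon'$.

**Fine levels.** For $j_1<j\le J$, write $2^j=\varepsilon^{-t}$. Then $t\le1/\beta$ and $dt>\Gamma-2$. Definition (5) forces

$$
\varepsilon^{-2}2^{-2js}\min\{2^{jd_a},\varepsilon^{-\kappa}\}\le\varepsilon^{2-\Gamma}.\tag{9}
$$

By (2) and (3), every $\phi\in\Psi_j$ satisfies $\|\phi\|_1\lesssim1$ and $\|\phi\|_2^2\lesssim\min\{2^{jd_a},\varepsilon^{-\kappa}\}$. Lemma 4.2 and (9) then give

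$$
\|\phi\|_2^2\,\frac{H_j}m\lesssim\varepsilon^{2-\Gamma}\frac{\log^2m}m=\varepsilon^2.
$$

Since $\Delta_j\phi=\phi$, Lemma 4.3 yields $|\widehat L_{H_j}(\phi)-\langle\phi,\Delta_jg\rangle|\lesssim\varepsilon'$.

Choose $u^*\in\mathcal N_j$ with $\|u^*-\Delta_jf\|_\infty\le\varepsilon$. Because $2^j$ exceeds a fixed positive power of $m$, we have $\|\Delta_j\zeta\|_\infty\lesssim\eta2^{-j\alpha}\lesssim\varepsilon'$. Thus $\|u^*-\Delta_jg\|_\infty\lesssim\varepsilon'$.

The criterion in Step 2 of Algorithm 1 is therefore $\mathcal O(\varepsilon')$ at $u^*$, and hence at its minimizer $\widehat g_j$. Using the test associated with this pair,

$$
\|\widehat g_j-u^*\|_\Phi=\langle\Delta_j\phi_{\widehat g_j,u^*},\widehat g_j-u^*\rangle\lesssim\varepsilon'.
$$

It follows that $\|\widehat g_j-\Delta_jg\|_\Phi\lesssim\varepsilon'$.

**Remainder.** By (3), $\|g-\Pi_Jg\|_\infty\lesssim2^{-J\beta}+\eta2^{-J\alpha}\lesssim\varepsilon'$. Summing these $\mathcal O(\log m)$ contributions proves the theorem. ∎

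## B Bounds on the Hard Family

We first check that $0\le\ell\le t$. The upper bound follows from $\Gamma-2\le dt$. For the lower bound, there are two cases.

- If $\kappa\ge d_at$, both terms of the minimum in (5) are at least $d_at$, because $st\le1$.
- If $\kappa<d_at$, the second term is strictly decreasing near $t$. Maximality of $t>0$ then forces $\Gamma-2=dt$.

Hence $L\le N$. Let $v=L^{-d_x}N^{-d_a}$ be the volume of a cell. The definitions and the inequality $\Gamma-2\le2-2st+\kappa_t$ give

$$
I\ge q^3,\qquad |\mathcal C|\lesssim q^3\varepsilon_n^{\kappa_t+2-\Gamma}\le q^3\varepsilon_n^{2st-2},\qquad nvh^2\le q^{-4}.\tag{10}
$$

For $k<q$, the function $\cos^k$ is a trigonometric polynomial of degree less than $q$. Its average over $q$ equally spaced points therefore equals its average over the circle. Thus $\nu_0$ and $\nu_1$ have mean zero and the same moments of every order below $q$.

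### B.1 Proof of Lemma 4.4

**Densities.** The bumps have disjoint supports, so $\|f_\theta\|_{\mathcal H^\alpha}\lesssim hN^\alpha\lesssim q^{-2}$. Assumptions 4.1 and 4.2 hold for every $\theta$.

**Barron norm.** Let $\varphi(x,a)=\psi(Lx)\chi(Na)$, and let $w_c$ be the lower corner of $c$. The Fourier transform of $f_\theta$ is $h\widehat\varphi(\omega)\sum_c\theta_ce^{-i\omega\cdot w_c}$. The coefficients are independent and centered, so the sum has expected modulus at most $|\mathcal C|^{1/2}$. Scaling gives $\int(1+|\omega|)^s|\widehat\varphi|\lesssim N^s$. By (10),

$$
\mathbb E\int(1+|\omega|)^s|\widehat f_\theta(\omega)|\,d\omega\lesssim hN^s|\mathcal C|^{1/2}\lesssim q^{-1/2}.
$$

Markov's inequality and (6) give Assumption 4.3 with probability $1-o(1)$.

**Greedy sets.** Let $p^+\ge1/q$ be the mass of $\theta^+$. By Chernoff's bound, every state cube has at least $p^+I/2$ cells with $\theta_c=\theta^+$, except with probability $L^{d_x}e^{-q^2/8}=o(1)$.

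On this event, $\bar f_\theta=h\theta^+\int\psi$. At every state, the maximizing actions have volume at least $p^+I/(4N^{d_a})$.

If $\kappa=0$, this lower bound equals $1/8\ge c_0$. If $0<\kappa<\infty$, it is at least $q^2\varepsilon_n^\kappa/4$, which suffices for $\delta\le\varepsilon_n$. For $\delta>\varepsilon_n\ge2h$, we have $G_\delta(x)=\mathcal A$. Thus Assumption 4.4 holds. ∎

### B.2 Proof of Lemma 4.5

Put $u_{ic}=12h\varphi_c(W_i)(R_i-\frac12)$. Relative to $M_0$, the likelihood is $\prod_c\prod_{i:W_i\in c}(1+\theta_cu_{ic})$.

**Total variation.** Condition on the $W_i$, and let $n_c$ be the number of them in $c$. Each mixture is a product over cells. By moment matching, the difference between its two factors for the cell $c$ is

$$
\sum_{S\subset\{i:W_i\in c\},\ |S|\ge q}a_{|S|}\prod_{i\in S}u_{ic},\qquad |a_k|\le2.
$$

Under $M_0$, the $u_{ic}$ are conditionally independent and centered, with variance at most $12h^2$. The products are therefore orthogonal, and the squared $L^2$ norm of the difference is at most $4\sum_{k\ge q}\binom{n_c}k(12h^2)^k$.

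Now $\mathbb E\binom{n_c}k\le(nv)^k$. Subadditivity of total variation over products, Jensen's inequality and (10) bound the distance by

$$
|\mathcal C|\Big(\sum_{k\ge q}(12q^{-4})^k\Big)^{1/2}.
$$

This tends to zero, because $|\mathcal C|=n^{\mathcal O(1)}$ and $q\ge\log n$.

**Posterior means.** Under $\nu_2$, we have $\widehat\theta_c=\tanh(S_c/2)$, where

$$
S_c=\sum_iy_{ic},\qquad y_{ic}=\log\frac{1+u_{ic}}{1-u_{ic}}.
$$

Given $\theta$, the summands are i.i.d. They are $\mathcal O(h)$ and have second moment $\mathcal O(vh^2)$. Since $y_{ic}$ is odd in $R_i-\frac12$, its mean is $\theta_c\mathbb E_{M_0}[u_{ic}y_{ic}]=\mathcal O(vh^2)$.

By (10) and (8) with $y=q^2$, we have $|S_c|=\mathcal O(q^{-1}+hq^2)\le1$, except with probability $2e^{-q^2}$. A union bound over $c$ completes the proof. ∎

## C Main Results

### C.1 Proof of Lemma 4.1

We have $g_k-Q^*=\gamma P(V_{k-1}-V^*)$. Differentiating under the integral and using Assumption 4.2 gives the first claim.

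Let $\pi(a|x)\le\Lambda$ be a policy density. If $\|v\|_{L^2(\mathcal X)}\le1$, then $v(x)\pi(a|x)\in\Phi$. Hence

$$
\Big\|\int f(\cdot,a)\pi(a|\cdot)\,da\Big\|_2\le\|f\|_\Phi.\tag{11}
$$

Also, $\int(f-f')\pi_{f'}\,da\le\mathsf Sf-\mathsf Sf'\le\int(f-f')\pi_f\,da$. Apply (11) to the policy that equals $\pi_f$ where $\mathsf Sf\ge\mathsf Sf'$ and $\pi_{f'}$ elsewhere. This gives

$$
\|\mathsf Sf-\mathsf Sf'\|_2\le\|f-f'\|_\Phi.\tag{12}
$$

The uniform density on $G_\varepsilon(x)$ is at most $\Lambda$, so $0\le V^*-\mathsf SQ^*\le\varepsilon$. Therefore, pointwise,

$$
|V_k-V^*|\le|\mathsf S\widehat Q_k-\mathsf Sg_k|+e_k+\varepsilon.
$$

Integrating against $dx$ and using (12) gives the second claim. Integrating against the probability density $p(\cdot|w)\le B_u$ gives the third. ∎

### C.2 Proof of Theorem 4.2

Differentiating the Bellman equation under the integral gives $\|Q^*\|_{\mathcal H^\alpha}\lesssim1$, as in Chen et al. (2026, Lemma 4.8). Together with Assumption 4.3, this gives $\|Q^*\|_{\mathcal H^\beta}\lesssim1$.

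Conditionally on the earlier batches, Theorem 4.1 applies to batch $k$ with $f=Q^*$ and $\eta=\Sigma\eta_k$. Except with probability $\mathcal O(\log^3n/n)$, we therefore have

$$
D_k\lesssim\varepsilon\log m+\frac{\eta_k}{\log m}\qquad\text{for all }k\le K.
$$

Put $z_k=e_k+\frac{1-\gamma}2\eta_k$. For large $m$, Lemma 4.1 gives

$$
z_{k+1}\le\frac{1+\gamma}2e_k+(B_u+1)D_k+\varepsilon\le\frac{1+\gamma}2z_k+C\varepsilon\log m.
$$

By the choice of $K$, we get $z_K\lesssim\varepsilon\log m$. Hence

$$
\|\widehat Q-Q^*\|_2\le\|\widehat Q_K-Q^*\|_\Phi\le D_K+e_K\lesssim\varepsilon\log m\lesssim n^{-1/\Gamma}\log^3n.
$$

For the regret, let $F(x)=V^*(x)-\int Q^*(x,a)\widehat\pi(a|x)\,da\ge0$. Then

$$
F=(V^*-\mathsf SQ^*)+(\mathsf SQ^*-\mathsf S\widehat Q_K)+\int(\widehat Q_K-Q^*)\widehat\pi\,da.
$$

By (11) and (12), $\|F\|_1\le\varepsilon+2\|\widehat Q_K-Q^*\|_\Phi$. Iterating the Bellman equation gives $\operatorname{Reg}(\widehat\pi)=\sum_{i\ge0}\gamma^i\mathbb EF(X_i)$, along a trajectory of $\widehat\pi$ with uniform $X_0$. Each $X_i$ has density at most $B_u$, so the regret is at most $B_uV_{\max}\|F\|_1$.

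Both losses are bounded by $V_{\max}$, so the exceptional event is negligible. ∎

### C.3 Proof of Theorem 4.3

Call $\theta$ *good* if the conclusions of Lemma 4.4 hold.

**Estimation for $\kappa>0$.** Here $|\int f_\theta|\le hI/N^{d_a}=o(h/q^2)$, because $\kappa_t>0$. By (6), for good $\theta$ drawn from $\nu_b$, the number $\int Q^*$ lies within $o(h/q^2)$ of a constant $T_b$. These constants satisfy

$$
T_0-T_1=\frac{\gamma h}{1-\gamma}\Big(1-\cos\frac\pi q\Big)\int\psi\gtrsim\frac h{q^2}.
$$

Given $\widehat Q$, test $\nu_0$ against $\nu_1$ by choosing the $T_b$ nearest to $\int\widehat Q$. By Lemma 4.5, the two error probabilities sum to at least $1-o(1)$.

Under one of the priors, $\theta$ is thus good and the test errs with probability at least $1/2-o(1)$. On this event,

$$
\|\widehat Q-Q^*\|_2\ge\Big|\int(\widehat Q-Q^*)\Big|\gtrsim\frac h{q^2}=\frac{\varepsilon_n}{q^4}.
$$

The second identity in (6) gives the same conclusion for $\int V^*$.

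**Estimation for $\kappa=0$.** Use $\nu_2$. For good $\theta$, we have $Q^*=f_\theta+c'$ with a deterministic constant $c'$. Put $\widetilde f=\operatorname{CLIP}(\widehat Q-c',-h,h)$. For good $\theta$,

$$
\|\widehat Q-Q^*\|_2\ge\|\widetilde f-f_\theta\|_2\ge\frac{\|\widetilde f-f_\theta\|_2^2}{2h}.
$$

The cells now tile $\mathcal W$. The posterior variance bound and Lemma 4.5 give

$$
\mathbb E\|\widetilde f-f_\theta\|_2^2\ge h^2\sum_c\mathbb E(1-\widehat\theta_c^2)\|\varphi_c\|_2^2\gtrsim h^2.
$$

Parameters that are not good contribute $o(h^2)$. The minimax risk is therefore at least of order $h$.

**Regret.** Use $\nu_2$, for any $\kappa$. Since $V^\pi(x)\le\int Q^*(x,a)\pi(da|x)$,

$$
\operatorname{Reg}(\widehat\pi)\ge\bar f_\theta-\iint f_\theta(x,a)\,\widehat\pi(da|x)\,dx.
$$

The first term has mean $(1-o(1))h\int\psi$. Given the data and any randomization, the second has mean at most $h\max_c|\widehat\theta_c|\int\psi$. By Lemma 4.5, the difference has mean at least $(1/2-o(1))h\int\psi$. It never exceeds $2h$, so parameters that are not good contribute $o(h)$. ∎

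### C.4 Derivation of (1) and Proof of Corollary 4.1

For $\alpha\le s$, we maximize over $[0,1/s]$ the minimum of the three lines

$$
dt,\qquad 2+(d_a-2s)t,\qquad 2+\kappa-2st.
$$

The first two meet at $t_1=2/(d_x+2s)<1/s$, and $\kappa_0=d_at_1$.

If $\kappa\le\kappa_0$, the maximum is where the first and third lines meet, at $t=(2+\kappa)/(d+2s)\le t_1$. If $\kappa\ge\kappa_0$, the maximum is at $t_1$ when $d_a\le2s$, and at $\min(\kappa/d_a,1/s)$ when $d_a\ge2s$. Substitution gives (1).

We turn to the corollary. The set $\mathcal D_{\rm ReLU}$ has property (D) with $s=1$, so the upper bound follows from the proof of Theorem 4.2.

For the lower bound, take $t=1$ in Section 4.2. Then $L=1$ and $I\asymp q^3$. Replace $\psi$ by the constant $1$ and $h$ by $\varepsilon_n/q^4$. Only the verification of Assumption 4.3 changes.

We use a ridge representation, as in Ongie et al. (2020). Fourier inversion in polar coordinates gives $\chi(z)=\int_{\mathbb S^{d_a-1}}F_v(v\cdot z)\,dv$, where $F_v$ has Fourier transform proportional to $|y|^{d_a-1}\widehat\chi(yv)$. The functions $F_v$ and $F_v'$ are bounded. The transform of $F_v''$ and its first two derivatives are integrable, so $|F_v''(y)|\lesssim(1+y^2)^{-1}$. All these bounds are uniform in $v$.

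For any shift $b$, the function $G(y)=F_v(Ny-b)$ therefore satisfies $\|G\|_\infty+\|G'\|_\infty+\int|G''|\lesssim N$. With $y_0=\sqrt{d_a}$ and $|y|\le y_0$,

$$
G(y)=G(-y_0)+G'(-y_0)(y+y_0)_++\int_{-y_0}^{y_0}(y-z)_+G''(z)\,dz.
$$

Each bump thus lies in $CN\,\overline{\operatorname{conv}}\,\mathcal D_{\rm ReLU}$. Since $hNI\lesssim1/q$, every $f_\theta$ lies in $B\,\overline{\operatorname{conv}}\,\mathcal D_{\rm ReLU}$. The proof of Theorem 4.3 now applies. ∎

### C.5 Proof of Theorem 4.4

In this proof, set

$$
\eta=n^{-\frac{d+2s}{4(d+s)}},\qquad N=\lceil\eta^{-2/(d_a+2s)}\rceil,\qquad h=c_1N^{-s},\qquad f(x,a)=h\chi(Na).
$$

The Fourier coefficients of $f$ vanish unless the state frequency $k_x$ is zero. In that case they equal $hN^{-d_a}\widehat\chi(2\pi k_a/N)$, whose modulus is at most $hN^{-d_a}$. Since $\widehat\chi$ decays rapidly, the weighted sum defining $\mathcal Q$ is $\mathcal O(c_1)$. So is $\|f\|_{\mathcal H^\alpha}$. For small $c_1$, we therefore have $M_f\in\mathfrak E_\infty$ and $Q^*\in\mathcal Q$.

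The map $Q\mapsto Q-\gamma\int\max_aQ\,dx$ is a bijection of $\mathcal Q$. Hence

$$
\widehat Q_{\rm BR}=g+\frac\gamma{1-\gamma}\int\max_ag(x,a)\,dx,\tag{13}
$$

where $g$ is a least squares fit of the rewards over $\mathcal Q$. We show that $g$ misses a fixed fraction of the height of the bump. Write

$$
\mathsf e_k(w)=e^{2\pi ik\cdot w},\qquad \omega_k=(1+2\pi|k|)^s,\qquad u=g-r,
$$

$$
\xi_k=\frac1n\sum_i(R_i-r(W_i))\overline{\mathsf e_k(W_i)},\qquad z_k=\frac1n\sum_i(R_i-g(W_i))\overline{\mathsf e_k(W_i)}.
$$

Subscripts on $g$, $r$ and $u$ denote Fourier coefficients.

**Step 1: Soft thresholding.** The constant term is unconstrained, so $z_0=0$. By first-order optimality, $g$ maximizes $\sum_kg_k\bar z_k$ over $\mathcal Q$, with $z$ held fixed. The maximum is $B\lambda$, where $\lambda=\sup_{k\ne0}|z_k|/\omega_k$. Equality forces $z_k=\lambda\omega_kg_k/|g_k|$ whenever $k\ne0$ and $g_k\ne0$. With $y_k=g_k+z_k$, this gives

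$$
|g_k|=(|y_k|-\lambda\omega_k)_+\qquad(k\ne0).\tag{14}
$$

**Step 2: Removing the design.** Let $\tau=C\sqrt{\log n/n}$. By Hoeffding's inequality, with probability $1-o(1)$,

$$
|\xi_k|\le\tau\quad\text{and}\quad\Big|\frac1n\sum_i\mathsf e_k(W_i)-\mathbf 1_{\{k=0\}}\Big|\le\tau\qquad\text{for all }|k|\le2n^{1/s}.
$$

For members of $\mathcal Q$, the coefficients with $|k|>n^{1/s}$ have total modulus at most $B/n$. Also, $z_0=0$ implies that $g_0$ is bounded, so $\sum_k|u_k|\lesssim1$.

Comparing the empirical losses of $g$ and $r$ gives $\frac1n\sum_iu(W_i)^2\le2\sum_ku_k\bar\xi_k\lesssim\tau$. Expanding the left side in Fourier series then gives $\|u\|_2^2\lesssim\tau$.

For every $T\ge1$, we have $\sum_k|u_k|\lesssim T^{d/2}\|u\|_2+T^{-s}$. Choosing $T$ to be a small power of $n$ yields $\sum_k|u_k|\le n^{-c}$ for some $c>0$. Uniformly over $|k|\le n^{1/s}$, it follows that

$$
y_k=r_k+\xi_k+\mathcal O(\tau n^{-c}+n^{-1})=r_k+\xi_k+o(n^{-1/2}).\tag{15}
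$$

**Step 3: The threshold is large.** Let $\rho=C_1n^{1/(2(d+s))}$ and $\mathcal K=\{k:\rho/2\le|k|\le\rho,\ k_x\ne0\}$. Then $|\mathcal K|\asymp\rho^d$, and $r_k=0$ on $\mathcal K$.

We have $\mathbb E|\xi_k|^2\asymp n^{-1}$ and $\mathbb E|\xi_k|^4\lesssim n^{-2}$, so $\mathbb E|\xi_k|\gtrsim n^{-1/2}$ by Hölder's inequality. The second moment of $\sum_{\mathcal K}|\xi_k|$ is $\mathcal O(\rho^{2d}/n)$. By the Paley–Zygmund inequality, $\sum_{\mathcal K}|\xi_k|\gtrsim\rho^dn^{-1/2}$ with probability bounded away from zero.

On the intersection with the event of Step 2, (14) and (15) give

$$
B\ge\sum_{k\in\mathcal K}\omega_k(|y_k|-\lambda\omega_k)\ge c\,C_1^{d+s}-C\lambda\rho^{d+2s}.
$$

Here $c$ and $C$ depend on neither $C_1$ nor $c_1$. Fix $C_1$ with $c\,C_1^{d+s}\ge2B$. Then $\lambda\ge c_2\eta^2$, where $c_2>0$ does not depend on $c_1$.

**Step 4: The bump is lost.** For $0<|k|\le n^{1/s}$, (14) and (15) imply

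$$
|g_k|\le(|r_k|-\lambda\omega_k/2)_++(2\tau-\lambda\omega_k/2)_+.
$$

Write $g=g_0+g'+g''+\mathcal O(1/n)$, where the coefficients of $g'$ and $g''$ are bounded by these two terms, respectively.

A coefficient of $g'$ can be nonzero only if $k_x=0$ and $0<|k|^s\le(2c_1/c_2)N^s$. Taking $c_1$ small enough gives

$$
\|g'\|_\infty\le3^{d_a}(2c_1/c_2)^{d_a/s}h\le h/2.
$$

The frequencies of $g''$ satisfy $|k|\le(4\tau/\lambda)^{1/s}=\widetilde{\mathcal O}(\rho)$. Hence $\|g''\|_2=\widetilde{\mathcal O}(\rho^{d/2}n^{-1/2})=\widetilde{\mathcal O}(\eta)$. Applying Cauchy–Schwarz to the action frequencies,

$$
\int\max_a|g''(x,a)|\,dx=\widetilde{\mathcal O}(\rho^{d_a/2}\eta)=o(h).
$$

The last step holds because $h\asymp N^{d_a/2}\eta$, and $\rho\asymp\eta^{-2/(d+2s)}$ is smaller than $N$ by a power of $n$.

Finally, (15) gives $g_0=r_0+o(h)=\frac12+o(h)$. Thus $\int\max_ag\,dx\le\frac12+\frac h2+o(h)$, whereas $\int\max_ar\,dx=\frac12+h$. By (6) and (13),

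$$
\|\widehat Q_{\rm BR}-Q^*\|_2\ge\int(Q^*-\widehat Q_{\rm BR})\ge\frac{\gamma h}{2(1-\gamma)}-o(h)\gtrsim\eta^{\frac{2s}{d_a+2s}}.
$$

This is the claimed rate. ∎
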